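# A sharp noise threshold for Lagrangian predictions in nearly integrable stochastic flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much noise an integrable Hamiltonian model needs in order to give correct Lagrangian statistics for all time. The model is analytic and convex, with $n$ actions. The true dynamics is a time-periodic Hamiltonian perturbation of size $\varepsilon$ in the Gevrey class $\alpha\ge1$. Both carry isotropic noise of diffusivity $\kappa$ and start from the same smooth positive density of the actions, compatible with a reflecting boundary. For $n\ge2$, smooth $\varphi$-divergences between the two laws are bounded by a power of $\varepsilon$, uniformly in time, if $\kappa\ge\exp(-\varepsilon^{-a})$ with $a<1/(2\alpha(n-1))$. For $\alpha>1$ and the quadratic Hamiltonian, examples show that this fails for every $a>1/(2\alpha(n-1))$. For $n=1$ no lower bound on $\kappa$ is needed, and the error in regular observables of the action has the optimal order $\sqrt\varepsilon$. The main step is the construction of global Lipschitz adiabatic invariants which are close to the actions in $H^1$.

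**Keywords:** Lagrangian uncertainty quantification, $\varphi$-divergence, Nekhoroshev theory, KAM theory, Arnold diffusion, advection–diffusion.

## 1. Introduction

Let $x=(\theta,I)$ be angle–action variables on $\mathcal M=\mathbb T^n\times\bar B$, where $\mathbb T=\mathbb R/\mathbb Z$ and $B$ is the unit ball. Consider the reference dynamics generated by a Hamiltonian $h(I)+P(t,\theta,I)$ of period one in time,
$$dX^\mu_t=b(t,X^\mu_t)\,dt+\sqrt{2\kappa}\,dW_t,\qquad b=(\nabla h+\partial_IP,\,-\partial_\theta P),\tag{1.1}$$
and its integrable approximation
$$dX^\nu_t=b^0(X^\nu_t)\,dt+\sqrt{2\kappa}\,dW_t,\qquad b^0=(\nabla h,0).\tag{1.2}$$
Both are reflected normally at $\partial\mathcal M$. The Eulerian error $b-b^0$ has size $\varepsilon$. The Lagrangian error is the discrepancy between the laws $\mu_t$ and $\nu_t$.

Branicki and Uda [4] use KAM theory and Arnold diffusion to explain why a small Eulerian error need not give a small Lagrangian error. In the present setting, their generator bound [4, §5.1] gives $\mathcal D_{\rm KL}(\mu_t\|\nu_t)\le C\varepsilon^2t/\kappa$. The actions evolve on the time scale $1/\kappa$, where this is informative only if $\kappa\gg\varepsilon$. They point out that the bound is not uniform in time and does not reach the deterministic limit. (Their second bound [4, §5.2] cannot fill this gap as stated. For two opposite constant drifts and a Gaussian initial law, its right side vanishes and its left side does not.)

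Averaging theorems for noisy integrable systems [10, 11] likewise treat drift perturbations of order $\kappa$, and the heat conduction estimates of [7] tie the perturbation to a power of the small conductivity. Recent work also treats ensembles without noise [14] and most probable paths [23]. For much weaker noise one expects diffusion to feed trajectories into the Arnold web, which then transports them (cf. [5]). We locate the noise level at which this starts to matter.

This requires three steps:

**(i)** An information inequality which is uniform in time and does not involve the size of $b-b^0$.

**(ii)** A Nekhoroshev estimate for paths that may slip across trajectories, and the construction of global adiabatic invariants from it.

**(iii)** A quantitative mechanism by which Arnold diffusion changes the law by an amount of order one.

Section 2 fixes notation and outlines the results. Step (i) is carried out in §3. Section 4 recalls normal forms, which are used for step (ii) in §5. Step (iii) is the case study in §6. Section 7 lists open points, and technical proofs are collected in the Appendix.

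## 2. Main results

### 2.1. Problem setup and notation

Let $m$ be normalised Lebesgue measure on $\mathcal M$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and product of $L^2(m)$, and $\nabla$ for the gradient in $(\theta,I)$.

The function $h$ is real analytic near $2\bar B$, with positive definite Hessian. Thus the frequency map $\omega=\nabla h$ is bi-Lipschitz. The perturbation $P$ is smooth on $\mathbb T\times\mathbb T^n\times2\bar B$, and $\partial_\theta P=0$ when $|I|=1$. Hence $b$ is divergence-free and tangent to $\partial\mathcal M$. For fixed $L>0$ and $\alpha\ge1$, the class $\mathcal P^\alpha_\varepsilon$ consists of those $P$ with
$$|\partial^jP|\le\varepsilon L^{|j|}(|j|!)^\alpha\quad\text{for all multi-indices }j.$$
The case $\alpha=1$ is the analytic one.

Put $X=\partial_t+b\cdot\nabla$. The density of $\mu_t$ solves $X\rho^\mu=\kappa\Delta\rho^\mu$ with Neumann conditions, and similarly for $\rho^\nu$. We always take $\mu_0=\nu_0=\rho_0m$.

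A function $g(I)\in C^\infty(\bar B)$ is *regular* if every $\Delta^jg$, $j\ge0$, satisfies the Neumann condition. Examples are Neumann eigenfunctions and smooth functions that are constant near $\partial B$. For such $g$, the heat evolution $e^{\tau\Delta}g$ converges exponentially to its mean in every $C^k$. A *regular density* is a positive regular function of mean one.

Constants $C,c>0$ are independent of $\varepsilon,P,\kappa,t$. They may depend on $n,h,\alpha,L$, on the chosen exponents, and on $\rho_0,g,\varphi$ where these occur.

### 2.2. Outline of main results

Let $\rho_0$ be a regular density, let $g$ be regular, and let $\varepsilon$ be small. For $n\ge2$ put
$$a_*=\frac1{2\alpha(n-1)}.$$

**(a) Accuracy above the threshold** (Theorem 5.1). If $n\ge2$ and $0<a<a_*$, there is $\delta>0$ such that for all $P\in\mathcal P^\alpha_\varepsilon$,
$$\sup_{t\ge0}\Big(\mathcal D_\varphi(\mu_t\|\nu_t)+\big|\mathbb E^{\mu_t}[g]-\mathbb E^{\nu_t}[g]\big|\Big)\le C\varepsilon^\delta\qquad\text{whenever }\kappa\ge e^{-\varepsilon^{-a}}.$$

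**(b) Failure below the threshold** (Theorem 6.1). If $n\ge2$, $\alpha>1$, $h=|I|^2/2$ and $a>a_*$, then for a fixed $\rho_0$ and a suitable $P\in\mathcal P^\alpha_\varepsilon$,
$$\sup_{t\ge0}\mathcal D_\varphi(\mu_t\|\nu_t)\ge c\qquad\text{whenever }0<\kappa\le e^{-\varepsilon^{-a}}.$$

**(c) No threshold for one action** (Theorem 5.6, Proposition 6.3). If $n=1$, the bound in (a) holds with $\delta=1/2$ for every $\kappa>0$. For observables this exponent is optimal.

## 3. Information measures and an information inequality

As in [4], let $\varphi\in C^2(0,\infty)$ be strictly convex with $\varphi(1)=\varphi'(1)=0$, and set
$$\mathcal D_\varphi(\mu\|\nu)=\int\varphi(d\mu/d\nu)\,d\nu .$$

**Theorem 3.1 (Information bound from almost conserved actions).** *Let $0<\varsigma\le1$. Suppose that a Lipschitz map $Y:\mathbb T\times\mathcal M\to\mathbb R^n$ satisfies*
$$|Y-I|\le\varsigma,\qquad\sup_t\|\nabla(Y-I)(t)\|^2\le\varsigma,\qquad|XY|\le\kappa\varsigma\ \text{ a.e.}\tag{3.1}$$
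*Then for a regular density $\rho_0$, a regular $g$ and all $t\ge0$,*
$$\|\rho^\mu_t-\rho^\nu_t\|^2+\mathcal D_\varphi(\mu_t\|\nu_t)+\big|\mathbb E^{\mu_t}[g]-\mathbb E^{\nu_t}[g]\big|\le C\varsigma.\tag{3.2}$$

*Proof.* Use the slow time $\tau=\kappa t$ and put $D=\kappa^{-1}X$. The model density is $\Theta(\tau,I)=e^{\tau\Delta}\rho_0$. Extend it beyond $B$ by a linear extension operator which preserves constants and is bounded in $C^2$. Define $w$ and $p$ by
$$w=\Theta(\tau,Y)-\Theta(\tau,I),\qquad D[\Theta(\tau,Y)]=\Delta\Theta(\tau,I)+p.$$
By (3.1),
$$|w|+|p|\le C\varsigma e^{-c\tau},\qquad\|\nabla w\|^2\le C\varsigma e^{-2c\tau}.$$
The difference $e=\rho^\mu-\Theta(\tau,Y)$ satisfies, for $v\in H^1$,
$$\langle De,v\rangle+\langle\nabla e,\nabla v\rangle=-\langle p,v\rangle-\langle\nabla w,\nabla v\rangle .$$
Take $v=e$. The drift term vanishes and $e(0)=-w(0)$. Since $\rho^\mu-\rho^\nu=e+w$, we obtain
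$$\sup_\tau\|\rho^\mu-\rho^\nu\|^2+\int_0^\infty\|\nabla(\rho^\mu-\rho^\nu)\|^2d\tau\le C\varsigma.\tag{3.3}$$
Both densities lie in $[\min\rho_0,\max\rho_0]$, so (3.3) also bounds $\mathcal D_\varphi$.

For the observable, fix a final time $\tau_1$ and let $Z(\tau)=e^{(\tau_1-\tau)\Delta}g$. Put $\tilde w=Z(\tau,Y)-Z(\tau,I)$ and $D[Z(\tau,Y)]=-\Delta Z(\tau,I)+\tilde p$. These obey the bounds for $w,p$, with $\tau_1-\tau$ in place of $\tau$. Then
$$\frac d{d\tau}\langle\rho^\mu,Z(\tau,Y)\rangle=\langle\rho^\mu,\tilde p\rangle-\langle\nabla(\rho^\mu-\rho^\nu),\nabla\tilde w\rangle+\langle\Delta\Theta,\tilde w\rangle .$$
By (3.3), each term has integral $O(\varsigma)$. Up to $O(\varsigma)$, the final and initial values of $\langle\rho^\mu,Z(\tau,Y)\rangle$ are the two expectations in (3.2). ∎

**Remark 3.2.** The role of $H^1$ invariants in advection–diffusion is familiar from [6, 8, 13]. The gradient condition in (3.1) is essential. A flow with small closed cells confines every trajectory, yet it can enhance diffusion by an arbitrarily large factor [8]. For this reason Nekhoroshev's theorem [17] does not by itself give (a).

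## 4. Preliminaries on normal forms and invariant curves

Harmonics in $(\theta,t)$ are indexed by $k=(k',l)\in\mathbb Z^n\times\mathbb Z$, and their order $|k|$ is the $\ell^1$ norm. Given $I_0$ and $r,s\le1$, let $V_{r,s}$ be the complex domain $|I-I_0|<r$, $|\operatorname{Im}\theta_j|,|\operatorname{Im}t|<s/2\pi$. Put
$$\|f\|_{r,s}=\sup_{|I-I_0|<r}\sum_k|f_k(I)|e^{|k|s}.$$
In the next two lemmas $h_1(I)+f$ is real analytic on $V_{r,s}$. The constants depend on an upper bound for $|D^2h_1|$ and, in Lemma 4.2, on a positive lower bound for $D^2h_1$ at real points.

**Lemma 4.1 (Pöschel's normal form lemma [20]).** *Let $\Lambda\subset\mathbb Z^{n+1}$ be a sublattice. Suppose that $|k'\cdot\nabla h_1(I_0)+l|\ge A$ for all $k\notin\Lambda$ with $|k|\le K$, and that*
$$\|f\|_{r,s}\le\eta,\qquad Ks\ge6,\qquad r\le cA/K,\qquad\vartheta:=\eta K/(Ar)\le c.$$
*Then a real analytic, time-periodic canonical map $\Psi:V_{r/2,s/6}\to V_{r,s}$ brings the Hamiltonian to the form $h_1+g+f_*$. Here $g$ has harmonics only in $\Lambda$, and*
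$$\|g\|_{r/2,s/6}\le2\eta,\qquad\|f_*\|_{r/2,s/6}\le e^{-Ks/6}\eta .$$
*The map $\Psi$ moves the actions by at most $C\vartheta r$ and the angles by at most $C\vartheta s$.*

This is the lemma of [20] applied in the extended phase space. In its proof, $\Psi$ is a composition of time-one maps of Hamiltonians which do not depend on the variable conjugate to $t$. So $\Psi$ preserves $t$, and the same Cauchy estimates bound both displacements. For small $c$, it follows that $\Psi^{-1}$ exists on $V_{r/4,s/12}$ and obeys the same bounds.

The next lemma is a form of Lochak's confinement near a periodic torus [15].

**Lemma 4.2 (Invariant near a rational frequency).** *There is $C_1$ with the following property. Let $\omega_*\in T^{-1}\mathbb Z^n$ with $T\in\mathbb N$, let $r=8C_1R$, and suppose that*
$$|\nabla h_1(I_0)-\omega_*|\le R\le s,\quad Ks\ge6,\quad TKR\le c,\quad\|f\|_{r,s}\le\eta\le cR^2 .$$
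*Then on the real domain $|I-I_0|\le C_1R$ there are functions $u(I)$ and $U(t,\theta,I)$ with*
$$|\nabla u|\le C,\qquad|U-u|+R|\nabla(U-u)|\le C\eta/R .$$
*The derivative of $U$ along the flow of $h_1+f$ is at most $Ce^{-Ks/6}$ in modulus. Moreover, $U$ increases by at least $R$ between any point with $I=I_0$ and any point with $|I-I_0|=C_1R$.*

*Proof.* See Appendix A; $U$ is the averaged energy in a rotating frame. ∎

Gevrey perturbations are reduced to analytic ones by smoothing, as in [2, 18]. Put $s(K)=c_1K^{1/\alpha-1}$ for a small constant $c_1$.

**Lemma 4.3 (Analytic approximation).** *Let $P\in\mathcal P^\alpha_\varepsilon$ and $I_0\in\bar B$. Let $K$ be large and $r\le1/K$. There is a real analytic $P^\flat$, with harmonics of order at most $K$, such that $\|P-P^\flat\|_{C^1}\le e^{-cK^{1/\alpha}}$ for real $|I-I_0|\le r$. For $1\le Q\le K$, its parts of order $\le Q$ and $>Q$ satisfy*
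$$\|P^\flat_{\le Q}\|_{r,s(Q)}\le C\varepsilon,\qquad\|P^\flat_{>Q}\|_{r,s(K)}\le C\varepsilon e^{-cQ^{1/\alpha}}.$$

*Proof.* See Appendix B; one truncates the Fourier and Taylor series. ∎

For $n=1$, let $A_\gamma$ be the set of $y$ with $|y|\le1-\gamma$ and $|qh'(y)-p|\ge\gamma q^{-3}$ for all integers $p$ and $q\ge1$. Its complement in $[-1,1]$ has measure $O(\gamma)$.

**Theorem 4.4 (KAM curves; Pöschel [19], Shang [21] for maps).** *There are $r_*,C_0,\gamma_*$ such that the following holds if $\|P\|_{C^{r_*}}\le\varepsilon$ and $C_0\sqrt\varepsilon\le\gamma\le\gamma_*$. For $y\in A_\gamma$, the time-one map of $b$ has an invariant graph $I=y+v_y(\theta)$ with rotation number $h'(y)$, and*
$$\|v_y\|_{C^1}\le C\sqrt\varepsilon,\qquad\|v_y-v_{y'}\|_{C^0}\le C\sqrt\varepsilon\,\gamma^{-1}|y-y'|.$$

The graphs do not depend on $\gamma$, since a twist map has at most one invariant graph with a given irrational rotation number [12, §13.2].

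## 5. Bounds on loss of information, uniformly in time

### 5.1. Several actions

**Theorem 5.1 (Global adiabatic invariants and the information bound).** *Let $n\ge2$, $\alpha\ge1$ and $0<a<a_*$. There are $\delta,\varepsilon_0>0$ such that for $\varepsilon\le\varepsilon_0$ and $P\in\mathcal P^\alpha_\varepsilon$, some Lipschitz map $Y:\mathbb T\times\mathcal M\to\mathbb R^n$ satisfies*
$$|Y-I|+\sup_t\|\nabla(Y-I)(t)\|^2\le C\varepsilon^\delta,\qquad|XY|\le\varepsilon^\delta e^{-\varepsilon^{-a}}.$$
*Consequently (3.2) holds with $\varsigma=C\varepsilon^\delta$ for all $\kappa\ge e^{-\varepsilon^{-a}}$ and $t\ge0$.*

**Remark 5.2.** Without noise, $Y$ confines the actions for $|t|\le e^{\varepsilon^{-a}}$. For $\alpha=1$ this is the time-periodic form of the optimal stability exponent of J. Zhang and K. Zhang [22], who improved on Bounemoura and Marco [3]. We use their idea that a drifting path must cross resonances where stability is better. The new ingredient is the estimate for slipping paths in Proposition 5.5, with a weight close to one in $L^2$.

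#### 5.1.1. Slipping paths

Set
$$\xi=e^{-2\varepsilon^{-a}},\quad Q=\varepsilon^{-\delta},\quad w=Q^3\sqrt\varepsilon,\quad D=\lfloor w^{-1/(n-1)}\rfloor,\quad K=Dd/Q^3,$$
where $d$ is the power of $1/2$ in $[Q^{-n-4},2Q^{-n-4})$. Then $K=\varepsilon^{-1/(2(n-1))+O(\delta)}$. Fix $\delta$ so small that, for small $\varepsilon$,
$$K\ge Q,\qquad K^{1/\alpha}\ge\varepsilon^{-a-\delta},\qquad w\le d/Q^2.$$
In particular $e^{-cK^{1/\alpha}}\le\xi^2$.

A *path* is a Lipschitz curve $(t,x)$ in $\mathbb T\times\mathcal M$, and $\Delta I$ denotes its total change of action. Its *slip length* is defined by
$$d\ell=|dx-b\,dt|+\xi|dt| .$$
For any $C^1$ function $U$,
$$|dU|\le\max\big(|\nabla U|,\ |XU|/\xi\big)\,d\ell.\tag{5.1}$$
If $|\nabla U|\le C$, replacing $P$ by $P^\flat$ changes $XU$ by $O(\xi^2)$. We may therefore construct local invariants for $h+P^\flat$.

In frequency space, let $\mathcal R$ be the union of the $O(Q^{n+1})$ hyperplanes $k'\cdot\omega+l=0$ with $k'\neq0$ and $|k|\le Q$. Let $\mathcal G$ be the grid of hyperplanes on which some $\omega_j$ is an odd multiple of $d$. A hyperplane of $\mathcal R$ and one of $\mathcal G$ are either parallel at distance at least $d/Q$, or meet at an angle whose sine is at least $1/Q$.

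**Lemma 5.3 (Away from low-order resonances).** *Let $r_0=cw/Q$, with $c$ small. Suppose $I_0\in\bar B$ and $\operatorname{dist}(\omega(I_0),\mathcal R)\ge w$. There is a closed set $\mathcal B(I_0)$, whose time slices have measure at most $C\varepsilon r_0^n$, such that every path in $\{|I-I_0|\le2r_0\}$ with $|\Delta I|=r_0$ satisfies*
$$|\Delta I|\le\int\big(1+Q^{-1}+C\mathbf 1_{\mathcal B(I_0)}\big)\,d\ell .$$

*Proof.* See Appendix C. A first normal form makes the perturbation smaller than every power of $\varepsilon$, and Lemmas 4.1 and 4.2 are then applied on a much finer scale. ∎

**Lemma 5.4 (Near a double resonance).** *Suppose $I_0\in\bar B$, $\omega(I_0)\in\mathcal G$ and $\operatorname{dist}(\omega(I_0),\mathcal R)\le4w$. There is $R\in[w,Cd/Q^2]$ such that every path from $\{I=I_0\}$, stopped on reaching $|I-I_0|=C_1R$, has slip length at least $cR$.*

*Proof.* Write $\omega=\omega(I_0)$. The two hyperplanes involved are not parallel, since $d/Q>4w$. After relabelling, we have $\omega_1\in d\mathbb Z$ and $|k'\cdot\omega+l|\le4Qw$ with $k_2'\ne0$. Dirichlet's theorem gives $1\le q\le D^{n-2}$ with $|\omega_j-p_j/q|\le1/(qD)$ for $j\ge3$. When $n=2$, take $q=1$.

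Put $\omega_{*1}=\omega_1$ and $\omega_{*j}=p_j/q$ for $j\ge3$, and determine $\omega_{*2}$ from $k'\cdot\omega_*+l=0$. Then $\omega_*$ has a denominator $T\le Qq/d$, and
$$|\omega-\omega_*|\le R:=CQ\big(w+1/(qD)\big).$$
Since $qw\le1/D$, we have $TKR\le C/Q$ and $R\le Cd/Q^2$. Also $\varepsilon/R^2\to0$ and $R\le s(K)$. Thus Lemmas 4.3 and 4.2 apply with $f=P^\flat$ and $s=s(K)$. The function $U$ increases by at least $R$ along the path, and (5.1) gives the claim. ∎

**Proposition 5.5 (Nekhoroshev estimate for slipping paths).** *There is an upper semicontinuous weight $1\le W\le\varepsilon^{-1/2}$ on $\mathbb T\times\mathcal M$, with $\sup_t\|W(t)\|^2\le1+C/Q$, such that every path satisfies*
$$|\Delta I|\le\int W\,d\ell+Cd.\tag{5.2}$$

*Proof.* Take an $r_0$-net of $\bar B$ with $O(r_0^{-n})$ points. Let $\mathcal B$ be the union of the sets $\mathcal B(I_0)$ over the net points to which Lemma 5.3 applies. Its slices have measure $O(\varepsilon)$. Define
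$$\varrho=\operatorname{dist}(\omega,\mathcal R)+\operatorname{dist}(\omega,\mathcal G)+w,\qquad\mathcal N=\{\operatorname{dist}(\omega,\mathcal R)\le11\sqrt n\,d\},$$
$$W=1+Q^{-1}+C_2\mathbf 1_{\mathcal B}+C_2\,\frac d\varrho\,\mathbf 1_{\mathcal N},$$
where $C_2$ is a large constant. Then $W\le\varepsilon^{-1/2}$ for small $\varepsilon$.

*The norm of $W$.* On $\mathcal N$ we have $\varrho\le Cd$, so it suffices to bound $\int(d/\varrho)^2dm$. At each point, select the nearest hyperplanes of $\mathcal R$ and $\mathcal G$.

There are $O(Q^{n+1}/d)$ transversal pairs. Each contributes at most $Cd^2Q\log(1/\varepsilon)$, by integration in its two normal directions. For a parallel pair with resonant hyperplane $\Pi$, we have $\varrho\ge\max(\operatorname{dist}(\omega,\Pi),d/Q)$. All such points together contribute at most $CdQ$ for each $\Pi$. The total is at most $CdQ^{n+2}\log(1/\varepsilon)\le C/Q$.

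*The path estimate.* Cut the path successively into steps.

If a step starts with $\operatorname{dist}(\omega,\mathcal R)>d$, stop it when $I$ has moved by $r_0$. Lemma 5.3 gives $|\Delta I|\le\int W\,d\ell$ on this step.

Otherwise, stop it when $\omega$ has moved by $10\sqrt n\,d$. Such a step stays in $\mathcal N$, and it meets $\mathcal G$ by the time $\omega$ has moved by $2\sqrt n\,d$. Let $\rho\le3\sqrt n\,d$ be the distance from $\mathcal R$ at this meeting point. There are two cases.

- If $\rho\le4w$, Lemma 5.4 gives a subsequent portion with slip length at least $cR$. On it, $\varrho\le CR$.
- If $\rho>4w$, follow the path until $\omega$ has moved a further distance $\rho/2$. This portion stays at distance at least $2w$ from $\mathcal R$. It contains at least $c\rho/r_0$ consecutive pieces covered by Lemma 5.3, so its slip length is at least $c\rho$. On it, $\varrho\le3\rho$.

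In both cases $\int W\,d\ell\ge cC_2d$. For large $C_2$ this exceeds the change of action over the whole step.

There are finitely many steps. The last may be incomplete, and it changes $I$ by at most $Cd$. Summation gives (5.2). ∎

#### 5.1.2. Proof of Theorem 5.1

We use a distance function, as in the construction of Lipschitz Lyapunov functions in [9]. For $z\in\mathbb T\times\mathcal M$ define
$$Y_j(z)=\inf\Big\{I_j(z_0)+\int W\,d\ell\Big\},$$
where the infimum is over all points $z_0$ and all paths from $z_0$ to $z$. The constant path and (5.2) give $I_j-Cd\le Y_j\le I_j$.

Appending short segments shows that $Y_j$ is Lipschitz, with $|\nabla Y_j|\le W$ a.e. in each time slice. Appending pieces of trajectories shows that
$$|XY_j|\le\xi\sup W\le\xi\varepsilon^{-1/2}.$$
Finally,
$$\|\nabla(Y_j-I_j)\|^2=\|\nabla Y_j\|^2-1-2\int\partial_{I_j}(Y_j-I_j)\,dm\le C/Q+Cd,$$
because the last integral is a boundary term. Theorem 3.1 gives the final assertion. ∎

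### 5.2. One action

**Theorem 5.6 (A bound for every noise level).** *Let $n=1$ and $\|P\|_{C^{r_*}}\le\varepsilon$, with $\varepsilon$ small. Then (3.2) holds with $\varsigma=C\sqrt\varepsilon$ for all $\kappa>0$ and $t\ge0$.*

*Proof.* Let $\gamma_0$ be a large constant times $\sqrt\varepsilon$, so that $y\mapsto v_y$ is $\frac12$-Lipschitz on $A=A_{\gamma_0}$. Extend $v_y$ linearly across the gaps of $A$, and as a constant beyond its extreme points. Then $\Xi(\theta,y)=(\theta,y+v_y(\theta))$ is uniformly bi-Lipschitz. Define
$$Y_0(\Xi(\theta,y))=-1+|A\cap(-\infty,y]| .$$
This function is Lipschitz, and $|Y_0-I|\le C\sqrt\varepsilon$. It is invariant under the time-one map, since it is constant on each KAM curve and on each complementary annulus.

Off $\Xi(\mathbb T\times A)$ we have $|\nabla(Y_0-I)|=1$, on a set of measure $O(\gamma_0)$. For $\gamma\ge\gamma_0$, Theorem 4.4 applied at density points of $A_\gamma$ gives
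$$|\nabla(Y_0-I)|\le C\sqrt\varepsilon/\gamma\quad\text{a.e. on }\Xi(\mathbb T\times A_\gamma).$$
Summing over $\gamma_j=2^j\gamma_0\le\gamma_*$, we obtain
$$\|\nabla(Y_0-I)\|^2\le C\gamma_0+C\sum_j\gamma_j\,\varepsilon\gamma_j^{-2}\le C\sqrt\varepsilon .$$

Let $\phi_t$ be the flow of $b$ and put $Y(t)=Y_0\circ\phi_t^{-1}$. Then $Y$ is periodic and $XY=0$. For $0\le t\le1$, the derivative of $\phi_t^{-1}$ is bounded, and $I\circ\phi_t^{-1}-I=O(\varepsilon)$ in $C^1$. Hence (3.1) holds. ∎

## 6. Case study: sharpness of the bounds

Throughout this section $h=|I|^2/2$.

### 6.1. A conducting resonance

**Theorem 6.1 (Failure below the threshold).** *Let $n\ge2$, $\alpha>1$ and $a>a_*$. There are a regular density $\rho_0$ and $c>0$ such that, for every small $\varepsilon$, some $P\in\mathcal P^\alpha_\varepsilon$ gives*
$$\sup_{t\le1/\kappa}\|\rho^\mu_t-\rho^\nu_t\|_{L^1}\ge c\qquad\text{for all }0<\kappa\le e^{-\varepsilon^{-a}}.$$
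*In particular $\sup_t\mathcal D_\varphi(\mu_t\|\nu_t)\ge c_\varphi>0$.*

The example uses Arnold's mechanism [1], with a sharply peaked coupling in the spirit of the Herman–Marco–Sauzin examples [16]. Those constructions produce individual drifting orbits. Here we must show that the whole resonance conducts probability.

#### 6.1.1. The perturbation

Write $\theta=(q,\theta')$, $I=(p,J)$ and $J=(J_1,J'')$, and put $v=(1,J)\in\mathbb R^n$. Choose a new $\delta>0$ and exponents with $a_*+\delta/\alpha<a'<a''<a$. Set
$$\lambda=c\sqrt\varepsilon,\quad N=\varepsilon^{-1/(2(n-1))-\delta},\quad\beta=e^{-\varepsilon^{-a'}},\quad\eta=e^{-\varepsilon^{-a''}}.$$
In the list $\varepsilon,\beta,\eta,\kappa$, each term is smaller than every fixed power of the preceding one as $\varepsilon\to0$.

Let $\Phi$ be a Schwartz function on $\mathbb R^{n+1}$ whose Fourier transform is radial, nonnegative, nonzero and compactly supported. Define
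$$V=\sum_{k\in\mathbb Z^{n+1}}\Phi\big(N((t,q-\tfrac12,\theta')-k)\big),\qquad P=\chi(I)\Big(-\frac{\lambda^2}2\sin^2\pi q+\beta\zeta(q)V\Big).$$
The cutoffs $\chi,\zeta$ belong to a Gevrey class of order strictly between $1$ and $\alpha$. The first is supported in $B$ and equals one for $|I|\le1/2$. The second is supported in $(1/4,3/4)$, is symmetric about $1/2$, and equals one near $1/2$.

The function $V$ is a bounded trigonometric polynomial of degree $O(N)$. By Bernstein's inequality its Gevrey norm is at most $e^{CN^{1/\alpha}}$. Thus $P\in\mathcal P^\alpha_\varepsilon$.

Let $E=(p^2-\lambda^2\sin^2\pi q)/2$. Consider the region $1/8\le q\le7/8$, $p>0$, $|E|\le\lambda^2/100$, $|J|\le2/5$. We use coordinates $(q;\psi,E,J)$ there, where $\psi\in\mathbb T^n$ is the value of $(t,\theta')$ at which the trajectory for $\beta=0$ passes $q=1/2$. This change of coordinates has derivatives bounded by $\varepsilon^{-C}$.

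Let $S$ be the passage map from $q=1/4$ to $q=3/4$. For $E>0$, the passage from $q=3/4$ to $q=5/4$ is
$$\Gamma(\psi,E,J)=(\psi+T(E)v,E,J),\qquad T(E)=\int_0^1\frac{dq}{\sqrt{2E+\lambda^2\sin^2\pi q}}.$$
Both maps preserve the flux measure $d\psi\,dE\,dJ$. For $E\in[\eta,2\eta]$,
$$T(E)\le\varepsilon^{-C},\qquad|T'(E)|\asymp(\lambda\eta)^{-1}.\tag{6.1}$$

**Lemma 6.2 (Transversality).** *We have $S^{\pm1}-\mathrm{id}=O(\beta\varepsilon^{-C})$ in $C^1$. Put $c_n=1/(4\sqrt n)$. There are a ball $\mathcal U$ about $\psi=0$, whose radius is a power of $\varepsilon$, and a set $\mathcal J=[-c_n,c_n]\times\mathcal J''$ of relative measure $1-o(1)$ in $[-c_n,c_n]^{n-1}$, with the following property. If $|E|\le2\eta$ and $\operatorname{dist}(J,\mathcal J)\le\sqrt\beta$, the increments $(\Delta E,\Delta J)$ under either $S$ or $S^{-1}$ satisfy:*

*(i) their values for $\psi\in\mathcal U$ cover the ball of radius $\beta^2$ about zero;*

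*(ii) $|v\cdot\nabla_\psi\Delta E|\ge\beta^2$ on $2\mathcal U$.*

*Proof.* See Appendix D; for most $J''$ the homoclinic trajectory meets only one peak of $V$. ∎

#### 6.1.2. Proof of Theorem 6.1

Let $\rho_0=1+e$, where $e$ is a small multiple of the first nonconstant Neumann eigenfunction of $B$ which is odd in $J_1$. Then $\partial_{J_1}e(0)\ne0$. Suppose, for a contradiction, that the supremum in the theorem tends to zero along a sequence $\varepsilon\to0$ with $\kappa\le e^{-\varepsilon^{-a}}$.

*Step 1: an almost invariant function.* Take $0\le\varpi\in C_c^\infty(0,1)$ with integral one, and form the periodic function
$$F^0(t)=\kappa\sum_{j\in\mathbb Z}\varpi(\kappa(t+j))\,\rho^\mu_{t+j}.$$
It is bounded, $\nabla F^0$ is bounded in $L^2(\mathbb T\times\mathcal M)$ by the energy identity, and $XF^0=\kappa\Delta F^0+O(\kappa)$.

Let $F$ be its spatial mollification at scale $\sqrt\kappa$, on $|I|\le3/4$. Both $\kappa\Delta F$ and the commutator of the mollifier with $b\cdot\nabla$ are $O(\sqrt\kappa)$ in $L^2$. Hence, in space-time,
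$$|F|+\|F\|_{H^1}\le C,\qquad\|XF\|_{L^2}\le C\sqrt\kappa .$$

Let $F_-(\psi,E,J)$ and $F_+(\psi,E,J)$ be the averages of $F$ over $q\in[1/8,1/4]$ and $q\in[3/4,7/8]$. They are bounded, with $H^1$ norms at most $\varepsilon^{-C}$. Integrating $XF$ along trajectories gives
$$\|F_+\circ S-F_-\|_{L^2}+\|F_-\circ\Gamma-F_+\|_{L^2}\le\varepsilon^{-C}\sqrt\kappa\tag{6.2}$$
on $\{\eta\le E\le2\eta,\ |J|\le1/3\}$.

*Step 2: the trace on the separatrix.* Let $f_\pm(\psi,J)$ be the traces of $F_\pm$ at $E=0$, and let $G(J)=\int f_-\,d\psi$. For $0\le E\le2\eta$,
$$|F_\pm-f_\pm|\le\Big(2\eta\int|\partial_EF_\pm|^2dE\Big)^{1/2}.\tag{6.3}$$
By (6.2), the mean over $E\in[\eta,2\eta]$ of $\|f_-(\cdot+T(E)v,\cdot)-f_+\|_{L^2}^2$ is at most $\eta\varepsilon^{-C}$.

Expand in Fourier series in $\psi$. By (6.1), the variance of $e^{2\pi iT(E)k\cdot v}$ is at least $c\min(1,|k\cdot v|^2)$. For $k\ne0$ and small $\sigma$, the set of $J$ with $|k\cdot v|<\sigma$ has measure $O(\sigma)$. The harmonics with $|k|>K_0$ are controlled by the $H^{1/2}$ trace bound. Therefore
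$$\|f_--G\|_{L^2}^2\le\varepsilon^{-C}\big(\eta\sigma^{-2}+K_0^n\sigma+K_0^{-1}\big).$$
Take $\sigma=\eta^{1/3}$ and $K_0=\eta^{-1/(6n)}$. The same estimate then follows for $f_+$. Together with (6.3), this gives a function $\mathsf e(\psi,J)$ such that
$$|F_\pm(\psi,E,J)-G(J)|\le\mathsf e(\psi,J)\quad(0\le E\le2\eta),\qquad\|\mathsf e\|_{L^1}\le\eta^c.\tag{6.4}$$

*Step 3: homoclinic passages.* Let $\mathcal A$ be the set of $z=(\psi,E,J)\in\mathcal U\times[\eta,2\eta]\times\mathcal J$ for which $E(Sz)\in[\eta,2\eta]$. This set is thin in $\psi$, so (6.4) is not directly useful on it. We first pass once by the saddle, which spreads the phase.

By (6.2) and (6.4),
$$|F_--G|\le\mathsf e(\psi-T(E)v,J)$$
up to an error of $L^2$ norm $\varepsilon^{-C}\sqrt\kappa$. The projection of $\mathcal A$ to $(\psi,J)$ lies in
$$\mathcal Z=\{(\psi,J)\in\mathcal U\times\mathcal J:\ |\Delta E(\psi,0,J)|\le2\eta\}.$$
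By Lemma 6.2(ii), a line $s\mapsto\psi+sv$ spends time $O(\eta\beta^{-2})$ in $\mathcal Z$ during each unit interval. Change variables from $E$ to $s=T(E)$. By (6.1), $s$ ranges over an interval of length $O(1/\lambda)$, and $|dE|\le C\lambda\eta\,|ds|$. Fubini's theorem gives
$$\int_{\mathcal A}|F_--G|\le C\eta^{2+c}\beta^{-2}.$$
The same argument for $S^{-1}$ bounds $\int_{S\mathcal A}|F_+-G|$. Using (6.2) once more,
$$\int_{\mathcal A}|G(J(Sz))-G(J(z))|\,dz\le C\eta^{2+c}\beta^{-2}.$$

Now change variables from $\psi$ to $(\Delta E,\Delta J)$. The Jacobian is at most one, so Lemma 6.2(i) yields
$$\int_{\mathcal J}\int_{|J'-J|\le\beta^2/2}|G(J')-G(J)|\,dJ'dJ\le C\eta^c\beta^{-2}.$$
For $0\le s\le\beta^2/4$, compare both $G(J)$ and $G(J+se_1)$ with the mean of $G$ over the ball of radius $\beta^2/4$ about $J$. Then add $O(\beta^{-2})$ such increments in the $J_1$ direction. The resulting bound $\eta^c\beta^{-C}$ tends to zero. Since $G$ is bounded and $\mathcal J$ has almost full measure,
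$$\int_{[-c_n,c_n]^n}|G(J_1,J'')-G(J_1',J'')|\,dJ_1\,dJ_1'\,dJ''\longrightarrow0.\tag{6.5}$$

*Step 4: comparison with the model.* Our assumption implies that $F\to1+c'e$ in $L^2$, for a constant $c'>0$. The $H^1$ bound then gives convergence of the traces on $p=\lambda\sin\pi q$. Hence $G\to1+c'e(0,J)$ in $L^2$. This contradicts (6.5).

The bound on $\mathcal D_\varphi$ follows because both densities lie in a fixed compact subset of $(0,\infty)$, and $\varphi>0$ away from $1$. ∎

### 6.2. The pendulum

**Proposition 6.3.** *Let $n=1$, $P=-\frac12\lambda^2\chi(I)\sin^2\pi\theta$ with $\lambda=c\sqrt\varepsilon$, $g=\sin(\pi I/2)$ and $\rho_0=1+g/2$. For small $\varepsilon$,*
$$\sup_{\kappa>0,\,t\ge0}|\mathbb E^{\mu_t}[g]-\mathbb E^{\nu_t}[g]|\ge c\sqrt\varepsilon .$$

*Proof.* The function $F_\kappa=2\int_0^\infty e^{-\tau}(\rho^\mu_{\tau/\kappa}-1)\,d\tau$ solves
$$F_\kappa-\Delta F_\kappa+\kappa^{-1}b\cdot\nabla F_\kappa=g.$$
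Hence $\|F_\kappa\|_{H^1}^2=\langle g,F_\kappa\rangle$. A weak limit $F_*$ as $\kappa\to0$ is a first integral, with $\|F_*\|_{H^1}^2\le\langle g,F_*\rangle$. The corresponding function for the model is $\bar F=g/(1+\pi^2/4)$. It represents $\langle g,\cdot\rangle$ in $H^1$, so
$$\langle g,\bar F-F_*\rangle\ge\|\bar F-F_*\|^2_{H^1}.$$
The island $\mathcal O=\{|I|<\lambda|\sin\pi\theta|\}$ has measure comparable to $\sqrt\varepsilon$. On it $F_*$ is even in $I$, so $\int_{\mathcal O}\partial_IF_*=0$, whereas $\partial_I\bar F\ge c$. By Cauchy–Schwarz, $\|\bar F-F_*\|_{H^1}^2\ge c\,m(\mathcal O)$. Finally, $\langle g,\bar F-F_\kappa\rangle$ is twice a time average of the error in $g$. ∎

## 7. Conclusions

For regular initial densities, a convex integrable model predicts the law of the perturbed noisy system for all time, as long as $\kappa\ge\exp(-\varepsilon^{-a})$ with $a<a_*$. For $\alpha>1$ this exponent cannot be increased, already for the quadratic Hamiltonian. With one action, KAM curves remove the restriction on the noise altogether.

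We have not proved sharpness in the analytic class, and the borderline $a=a_*$ is not treated. The power $\delta$ in Theorem 5.1 is not optimised. Steep non-convex Hamiltonians and degenerate noise would require further arguments.

## Appendix. Further proofs

### A. Proof of Lemma 4.2

Put
$$u=R^{-1}\big(h_1(I)-h_1(I_0)-\omega_*\cdot(I-I_0)\big).$$
By convexity, for large $C_1$ we have $u\ge2R$ on $|I-I_0|=C_1R$. Also $|\nabla u|\le C$ on the complex ball of radius $r$.

Let $\Lambda=\{k:k'\cdot\omega_*+l=0\}$. Outside $\Lambda$, the divisors of order at most $K$ are at least $1/T-KR\ge1/(2T)$. Lemma 4.1 therefore applies, and it moves the actions by at most $CKT\eta\le C\eta/R$.

Define $U=(u+g/R)\circ\Psi^{-1}$. Then $|U-u|\le C\eta/R$ on $V_{r/4,s/12}$. Cauchy's estimate and $R\le s$ give the gradient bound. For small $c$ we have $|U-u|\le R/2$, which gives the stated increase.

Since $(\partial_t+\omega_*\cdot\partial_\theta)g=0$, the function $u+g/R$ is conserved by the flow of $h_1+g$. Its Poisson bracket with $f_*$ is at most
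$$C(\eta/s)(1+\eta/R^2)e^{-Ks/6}\le Ce^{-Ks/6}.\qquad∎$$

### B. Proof of Lemma 4.3

Integration by parts in the angles gives, for small $c_1$,
$$|\partial_I^jP_k|/j!\le C\varepsilon\,C^{|j|}(|j|!)^{\alpha-1}e^{-3c_1|k|^{1/\alpha}}.$$
Keep the harmonics with $|k|\le K$, and replace each $P_k$ by its Taylor polynomial at $I_0$ of degree $j_0=\lceil K^{1/\alpha}\rceil$.

Since $Crj_0^{\alpha-1}\le C/j_0$ is small, these polynomials are bounded by $C\varepsilon e^{-3c_1|k|^{1/\alpha}}$ on the complex ball. The Taylor remainders and the discarded harmonics sum to $O(e^{-cK^{1/\alpha}})$ in $C^1$. The two norm estimates follow from $s(Q)|k|\le c_1|k|^{1/\alpha}$ for $|k|\le Q$, and from the same inequality for $K$. ∎

### C. Proof of Lemma 5.3

Call a quantity *negligible* if it is smaller than every power of $\varepsilon$.

*First normal form.* Put $r=32r_0\le1/K$ and take $P^\flat$ from Lemma 4.3. Apply Lemma 4.1 to $h+P^\flat_{\le Q}$ with $\Lambda=\{0\}$, $A=w$, cutoff $Q$ and width $s(Q)$. Here $\vartheta=O(Q^{-4})$ and $r\le s(Q)$. On $|I-I_0|\le4r_0$, the new actions $J$ therefore satisfy
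$$|J-I|\le CQ^{-4}r_0,\qquad|\nabla(J-I)|\le CQ^{-4}.\tag{C.1}$$
The derivatives of $\Psi^{\pm1}$ are $O(\varepsilon^{-1/2})$.

In the new variables, $h+P^\flat$ becomes $h_1(J)+f_1$, where $h_1=h+g$ and $f_1=f_*+P^\flat_{>Q}\circ\Psi$. Since $D^2g=O(\varepsilon/r^2)=O(Q^{-4})$, the function $h_1$ is uniformly convex.

As $\Psi$ is real, it maps a complex $C\varepsilon^2$-neighbourhood of the real domain $|J-I_0|\le4r_0$ into $V_{r,s(K)}$. Hence, around each real point with $|J-I_0|\le 3r_0$,
$$\|f_1\|_{\varepsilon^2,\varepsilon^2}\le\varepsilon^{-C}e^{-cQ^{1/\alpha}},$$
which is negligible.

*The exceptional set.* Put $K_1=\varepsilon^{-3}$ and $\rho=\varepsilon^{3n+5}$. Let $\mathcal R_1$ be the union of the resonant hyperplanes of order at most $K_1$. Define
$$\mathcal B(I_0)=\{|I-I_0|\le2r_0,\ \operatorname{dist}(\nabla h_1(J),\mathcal R_1)\le C\rho\}.$$
Since $\Psi$ preserves volume, its slices have measure at most $CK_1^{n+1}\rho r_0^{n-1}\le C\varepsilon r_0^n$.

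*Second normal forms.* Cut the path into steps, using the cutoff $K_1$ and the width $s=\varepsilon^2$. The remainders below are $O(e^{-c/\varepsilon})$, hence at most $\xi^2$.

Suppose a step starts with $\operatorname{dist}(\nabla h_1(J),\mathcal R_1)\ge\rho$. Apply Lemma 4.1 with $\Lambda=\{0\}$, $A=\rho$ and radius $r'=c\rho/K_1$. Stop when $|\Delta J|=r'/8$. The resulting actions differ negligibly from $J$ in $C^1$, also in the original variables. By (5.1) and (C.1), with operator norms for the gradients,
$$|\Delta J|\le(1+CQ^{-4})\int d\ell .$$

Otherwise, Dirichlet's theorem gives $T\le C\rho^{-n}$ and $\omega_*\in T^{-1}\mathbb Z^n$ within $R=\sqrt n\,\rho/T$ of $\nabla h_1(J)$. Lemma 4.2 applies, because $TK_1R\to0$, $R\ge c\rho^{n+1}$ and $f_1$ is negligible. Stop when $|\Delta J|=C_1R$. This step lies in $\mathcal B(I_0)$. The function $U-u(J)$ is negligible in $C^1$, so $U$ has bounded gradient in the original variables. Then (5.1) gives $|\Delta J|\le C\int d\ell$.

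Sum over the steps. The last, incomplete step and the replacement of $J$ by $I$ cost at most $C\rho+CQ^{-4}r_0$. Since $|\Delta I|=r_0$, these errors are absorbed in the stated weight. ∎

### D. Proof of Lemma 6.2

With $q$ as the independent variable, the equations for $(\psi,E,J)$ have right sides $O(\beta\varepsilon^{-C})$ in $C^3$. This proves the first assertion. Let $q_E(s)$ be the pendulum trajectory with $q_E(0)=1/2$, and define the Melnikov potential
$$M(\psi,E,J)=\int\zeta(q_E(s))\,V(t+s,q_E(s),\theta'+sJ)\,ds,\qquad\psi=(t,\theta'),$$
where the integral is over one passage. Under $S$,
$$(\Delta E,\Delta J)=\beta\,(v\cdot\nabla_\psi M,\ -\partial_{\theta'}M)+O(\beta^2\varepsilon^{-C})\quad\text{in }C^1.\tag{D.1}$$
The sign is reversed for $S^{-1}$. By symmetry $M$ is even in $\psi$, so $\nabla_\psi M=0$ at $\psi=0$. We now estimate its Hessian there, for $E=0$.

*The central peak.* We have $q_0(s)=\frac12+Z(\lambda s)$, where $Z'=\cos\pi Z$ and $Z(0)=0$. Put $y_0=-N\lambda t$ and $y'=N(\theta'-tJ)$. The term $k=0$ of $V$ contributes
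$$N^{-1}\int\zeta\cdot\Phi\big(s,\,NZ((\lambda s+y_0)/N),\,y'+sJ\big)\,ds .$$
By dominated convergence, this integral tends in $C^2_{\rm loc}$ in $y$, uniformly in $J$, to
$$\int\Phi(s,y_0,y'+sJ)\,ds=\int_{\mathbb R^n}\hat\Phi(-J\cdot z',z_0,z')\,e^{2\pi iz\cdot y}\,dz .$$
The limit has negative definite Hessian at zero. Since $|y|\ge cN\lambda|\psi|$, the central peak contributes at most $-cN\lambda^2\le-c\varepsilon$ to $D_\psi^2M(0)$, in the sense of quadratic forms.

*The other peaks.* Put $\sigma=\varepsilon^{-\delta/2}/N$. Suppose that the curve $(s,Z(\lambda s),sJ)$ comes within $\sigma$ of a nonzero lattice point during the passage. Then $|s|\le C\sigma/\lambda$, and some integer $j$ satisfies
$$1\le|j|\le C\sigma/\lambda,\qquad\operatorname{dist}(jJ'',\mathbb Z^{n-2})\le2\sigma .$$
Let $\mathcal J''$ be the set of $J''$ for which no such $j$ exists. Its complement has measure at most $C\sigma^{n-1}/\lambda\to0$. When $n=2$ there is no such $j$ at all, because $\sigma/\lambda\to0$.

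For $J\in\mathcal J$, the rapid decay of $\Phi$ makes the contribution of the other peaks smaller than every power of $\varepsilon$. Thus $D^2_\psi M(0)\le-c\varepsilon$. The third derivatives of $M$ are at most $\varepsilon^{-C}$, so this bound persists on the domain stated in the lemma. Properties (i) and (ii) follow from (D.1) and the inverse function theorem. ∎

## Glossary

- $\varepsilon$, $\kappa$: size of the Eulerian error, and diffusivity.
- $X=\partial_t+b\cdot\nabla$: derivative along the true deterministic flow.
- $Y$: almost conserved actions.
- $d\ell$, $W$: slip length and its weight.
- $\mathcal R$, $\mathcal G$: low-order resonances and the auxiliary grid.
- $S$, $\Gamma$: homoclinic passage and saddle passage in §6.

## References

1. V. I. Arnold, Instability of dynamical systems with several degrees of freedom, *Soviet Math. Dokl.* 5 (1964).
2. S. Barbieri, J.-P. Marco, J. E. Massetti, Analytic smoothing and Nekhoroshev estimates for Hölder steep Hamiltonians, *Comm. Math. Phys.* 396 (2022).
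3. A. Bounemoura, J.-P. Marco, Improved exponential stability for near-integrable quasi-convex Hamiltonians, *Nonlinearity* 24 (2011).
4. M. Branicki, K. Uda, Lagrangian uncertainty quantification and information inequalities for stochastic flows, arXiv:1905.08707.
5. B. V. Chirikov, A universal instability of many-dimensional oscillator systems, *Phys. Rep.* 52 (1979).
6. P. Constantin, A. Kiselev, L. Ryzhik, A. Zlatoš, Diffusion and mixing in fluid flow, *Ann. of Math.* 168 (2008).
7. T. D. Drivas, D. Ginsberg, H. Grayer II, On the distribution of heat in fibered magnetic fields, arXiv:2210.09968.
8. A. Fannjiang, G. Papanicolaou, Convection enhanced diffusion for periodic flows, *SIAM J. Appl. Math.* 54 (1994).
9. A. Fathi, P. Pageault, Aubry–Mather theory for homeomorphisms, *Ergodic Theory Dynam. Systems* 35 (2015).
10. M. I. Freidlin, A. D. Wentzell, Averaging principle for stochastic perturbations of multifrequency systems, *Stoch. Dyn.* 3 (2003).
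11. G. Huang, S. Kuksin, A. Piatnitski, Averaging for stochastic perturbations of integrable systems, *J. Dynam. Differential Equations* (2024).
12. A. Katok, B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*, Cambridge, 1995.
13. A. Kiselev, R. Shterenberg, A. Zlatoš, Relaxation enhancement by time-periodic flows, arXiv:0706.4411.
14. X. Liu, Y. Li, Statistical ensemble deviation estimates for nearly integrable Hamiltonian systems, arXiv:2602.17963.
15. P. Lochak, Canonical perturbation theory via simultaneous approximation, *Russian Math. Surveys* 47 (1992).
16. J.-P. Marco, D. Sauzin, Stability and instability for Gevrey quasi-convex near-integrable Hamiltonian systems, *Publ. Math. IHÉS* 96 (2003).
17. N. N. Nekhoroshev, An exponential estimate of the time of stability of nearly integrable Hamiltonian systems, *Russian Math. Surveys* 32 (1977).
18. G. Popov, KAM theorem for Gevrey Hamiltonians, arXiv:math/0305264.
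19. J. Pöschel, Integrability of Hamiltonian systems on Cantor sets, *Comm. Pure Appl. Math.* 35 (1982).
20. J. Pöschel, Nekhoroshev estimates for quasi-convex Hamiltonian systems, *Math. Z.* 213 (1993).
21. Z. Shang, A note on the KAM theorem for symplectic mappings, *J. Dynam. Differential Equations* 12 (2000).
22. J. Zhang, K. Zhang, Improved stability for analytic quasi-convex nearly integrable systems and optimal speed of Arnold diffusion, *Nonlinearity* 30 (2017).
23. X. Zhang, Y. Li, X. Yang, Most probable KAM tori in stochastic Hamiltonian systems driven by multiplicative noise, arXiv:2605.19292.
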